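\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\av}{\mathbf{a}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\pv}{\mathbf{p}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Alg}{Algorithm}

\title{A short convergence proof for the gradient projection algorithm\\
for Lagrangians of hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chang, Xiao and Zhang proposed a gradient projection algorithm for the
Lagrangian of a uniform hypergraph. Their main theorem says that its iterates
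converge to a critical point at a linear or sublinear rate. We give a short
proof by comparing the projected step with the replicator direction. The
comparison produces one scalar inequality, from which convergence and all the
rates follow by summation. The only result used beyond calculus is the classical
{\L}ojasiewicz inequality for analytic functions without constraints. An example
shows that the constrained inequality used in the original proof is false in
general, so the argument also closes a gap.
\end{abstract}

\section{Introduction}

Maximizing the edge polynomial of a hypergraph over a simplex is a recurring task
in extremal combinatorics \cite{MS,FF,GLM} and in clustering \cite{BP}. Let
$G=(V,E)$ be an $r$-graph, so that $V=\{1,\dots,n\}$ and $E$ is a family of
$r$-element subsets of $V$. With $\Delta:=\{\xv\in\R^n_+:\sum_i x_i=1\}$, the
Lagrangian of $G$ is
\begin{equation}\label{Lagr}
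  \lambda(G):=\max_{\xv\in\Delta}f(\xv),\qquad
  f(\xv):=\sum_{e\in E}\prod_{i\in e}x_i .
\end{equation}

For $r=2$, Motzkin and Straus \cite{MS} expressed $\lambda(G)$ through the clique
number. For general $r$, Chang, Xiao and Zhang \cite{CXZ} attacked \eqref{Lagr}
numerically with a gradient projection algorithm (GPA). Their main result
\cite[Theorems 3.6 and 3.7]{CXZ} is that the whole sequence of iterates converges
to a critical point, at a rate governed by a {\L}ojasiewicz exponent. Their proof
uses monotonicity properties of the projection, an induction that traps the
iterates in a ball, and two separate recursions for the rates. It rests on the
assertion \cite[Theorem 3.4]{CXZ} that each critical point $\xv_*$ admits $C>0$
and $\theta\in[1/2,1)$ with
\begin{equation}\label{residual}
  \|\pi_\Delta(\xv+\nabla f(\xv))-\xv\|\ge C|f(\xv)-f(\xv_*)|^\theta
  \qquad\text{for all $\xv\in\Delta$ near $\xv_*$},
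\end{equation}
where $\pi_\Delta$ is the Euclidean projection onto $\Delta$. This assertion can
fail on the boundary of $\Delta$.

The established tool for constrained problems is the nonsmooth
Kurdyka--{\L}ojasiewicz (KL) inequality \cite{BDL}. The standard convergence
proofs \cite{ABS,BST} combine it with a relative error condition, which bounds a
subgradient at the new iterate by the length of the step. GPA does not supply
such a bound, because a step shortened by the line search may stop before it
reaches the face containing the projected point. The closest analysis is that of
Bonettini, Loris, Porta, Prato and Rebegoldi \cite{BLPPR}. They apply the KL
inequality at the projected points, and they add a comparison step to the
algorithm for this purpose. Later treatments of this family of methods
\cite{BPR20,BPR21,BOPR} place an auxiliary sequence and a surrogate function in
an abstract descent scheme. These works address far more general objectives than
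\eqref{Lagr}.

In this paper, we prove the theorem of \cite{CXZ} for the unmodified algorithm
without subgradients, a relative error condition, a surrogate function or a
trapping induction. By the definition of a nearest point, a step of GPA gains at
least a fixed fraction of the first-order gain of the replicator direction. Under
the substitution $x_i=u_i^2$, the latter gain is a constant times the squared
gradient norm of an analytic function. Hence the classical {\L}ojasiewicz
inequality applies at the iterates themselves. We take that inequality as known;
each proof cited above relies on it or on an extension of it.

Several ingredients are borrowed. The replicator direction and its variance
identity are classical \cite{HS}. The square substitution is studied in
\cite{LMY}, and its effect on KL exponents in \cite{OLPW}. Salek and Hayashi
\cite{SH} use a {\L}ojasiewicz inequality in these coordinates for an iteration
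based on relative entropy. Measuring stationarity by the gain in a local model is
the idea behind the proximal Polyak--{\L}ojasiewicz condition \cite{KNS}. Our
finite covering argument is that of \cite{AB,BST}. The step size bound and the
final summations are standard; see \cite{AMA,AB,CXZ}. What we have not seen
elsewhere is the use of the replicator direction as a competitor in the Euclidean
projection, and this is the step that removes the nonsmooth theory.

Section 2 recalls the algorithm. Section 3 proves convergence and the rates.
Section 4 gives a counterexample to \eqref{residual}, and Section 5 concludes.

\section{Gradient projection method}

We first record what is needed about $f$. For $\xv\in\Delta$,
\begin{equation}\label{Euler}
  \partial_i f(\xv)\ge0\quad(i\in V),\qquad
  0\le\xv^T\nabla f(\xv)=rf(\xv)\le1 .
\end{equation}
The equality is Euler's identity, and the upper bound holds because
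$r!f(\xv)\le(\sum_i x_i)^r=1$. Fix $M>0$ with $\|\nabla^2f\|\le M$ on $\Delta$.
Then
\begin{equation}\label{Taylor}
  |f(\yv)-f(\xv)-(\yv-\xv)^T\nabla f(\xv)|\le\tfrac M2\|\yv-\xv\|^2
  \qquad(\xv,\yv\in\Delta).
\end{equation}

\begin{Alg}[GPA \cite{CXZ}]
The data are $0<\underline\alpha\le\overline\alpha$, $\beta\in(0,1)$,
$\eta\in(0,1/2]$ and $\xv_0\in\Delta$. For $c=0,1,2,\dots$:
\begin{enumerate}
  \item Take any $\alpha_c\in[\underline\alpha,\overline\alpha]$ and put
    $\gv_c=\pi_\Delta(\xv_c+\alpha_c\nabla f(\xv_c))-\xv_c$.
  \item Let $\rho_c$ be the largest $\rho\in\{1,\beta,\beta^2,\dots\}$ for which
    \begin{equation}\label{Armijo}
      f(\xv_c+\rho\gv_c)-f(\xv_c)\ge\eta\rho\,\gv_c^T\nabla f(\xv_c).
    \end{equation}
  \item Put $\xv_{c+1}=\xv_c+\rho_c\gv_c$.
\end{enumerate}
\end{Alg}

The iterates stay in $\Delta$ by convexity. We write
$\gv^1(\xv):=\pi_\Delta(\xv+\nabla f(\xv))-\xv$, and we call $\xv\in\Delta$
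\emph{critical} if $\gv^1(\xv)=0$. The map $\gv^1$ is Lipschitz on $\Delta$, since
$\pi_\Delta$ is nonexpansive.

\section{Convergence analysis}

Throughout this section, $\{\xv_c\}$ is an infinite sequence produced by GPA. We
compare its steps with the following competitors.

\begin{Def}
A vector $\dv$ is a \emph{test direction} at $\xv\in\Delta$ if
$\xv+\dv\in\Delta$ and $\|\dv\|^2\le2\,\dv^T\nabla f(\xv)$.
\end{Def}

The inequality says that $\xv+\dv$ is at least as close to $\xv+\nabla f(\xv)$ as
$\xv$ is. Thus $0$ and $\gv^1(\xv)$ are test directions.

\begin{Lem}\label{Lem:gain}
The line search in GPA terminates. There is $\kappa>0$ such that, for every $c$
and every test direction $\dv$ at $\xv_c$,
\begin{equation}\label{gain}
  f(\xv_{c+1})-f(\xv_c)\ge
  \kappa\left(\|\xv_{c+1}-\xv_c\|^2+\dv^T\nabla f(\xv_c)\right).
\end{equation}
\end{Lem}

\begin{proof}
Put $\pv=\nabla f(\xv_c)$ and $\tau=\min\{1,\underline\alpha/2\}$. As
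$\xv_c+\tau\dv\in\Delta$, the definition of the projection gives
$\|\gv_c-\alpha_c\pv\|^2\le\|\tau\dv-\alpha_c\pv\|^2$. Expanding, and using
$\tau^2\|\dv\|^2\le2\tau^2\dv^T\pv\le\alpha_c\tau\,\dv^T\pv$, we get
\begin{equation}\label{compare}
  2\,\gv_c^T\pv\ge\|\gv_c\|^2/\overline\alpha+\tau\,\dv^T\pv .
\end{equation}
In particular $\|\gv_c\|^2\le2\overline\alpha\,\gv_c^T\pv$. By \eqref{Taylor},
the left side of \eqref{Armijo} is therefore at least
$\rho(1-M\overline\alpha\rho)\,\gv_c^T\pv$. So every trial step
$\rho\le(1-\eta)/(M\overline\alpha)$ is accepted, and
$\rho_c\ge\underline\rho:=\min\{1,\beta(1-\eta)/(M\overline\alpha)\}$. Now
\eqref{Armijo}, \eqref{compare} and $\|\xv_{c+1}-\xv_c\|\le\|\gv_c\|$ give
\eqref{gain} with
$\kappa=\frac12\eta\underline\rho\min\{1/\overline\alpha,\tau\}$.
\end{proof}

It follows that $f(\xv_c)$ is nondecreasing and has a limit $f_*\le1$. The gaps
\[
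  \xi_c:=f_*-f(\xv_c)\in[0,1]
\]
are nonincreasing and tend to $0$. Taking $\dv=\gv^1(\xv_c)$ in \eqref{gain}
shows that
\begin{equation}\label{critical}
  \tfrac\kappa2\|\gv^1(\xv_c)\|^2\le\xi_c-\xi_{c+1}\longrightarrow0 .
\end{equation}

The competitor that proves convergence is the \emph{replicator direction}
$\vv(\xv)$. For $\xv\in\Delta$, define
\[
  v_i(\xv):=x_i\bigl(\partial_if(\xv)-rf(\xv)\bigr),\qquad
  \sigma(\xv):=\Bigl(\sum_{i}x_i\bigl(\partial_if(\xv)-rf(\xv)\bigr)^2\Bigr)^{1/2}.
\]

\begin{Lem}\label{Lem:rep}
For $\xv\in\Delta$, the vector $\vv(\xv)$ is a test direction at $\xv$, and
$\vv(\xv)^T\nabla f(\xv)=\sigma(\xv)^2$.
\end{Lem}

\begin{proof}
By \eqref{Euler}, $\sum_iv_i=0$ and $x_i+v_i=x_i(1+\partial_if-rf)\ge0$. So
$\xv+\vv\in\Delta$. Using $\sum_iv_i=0$ and then $x_i\ge x_i^2$, we find
$\vv^T\nabla f=\sum_iv_i(\partial_if-rf)=\sigma^2\ge\|\vv\|^2$.
\end{proof}

\subsection{Convergence via the classical {\L}ojasiewicz gradient inequality}

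The following is the one result that we quote.

\begin{Thm}[{\L}ojasiewicz \cite{Loj63,Loj65}]\label{Thm:Loj}
Let $h$ be real analytic near $\av\in\R^n$. There are $C>0$, $\theta\in[1/2,1)$
and an open neighborhood $U$ of $\av$ such that
$\|\nabla h(\uv)\|\ge C|h(\uv)-h(\av)|^\theta$ for all $\uv\in U$.
\end{Thm}

The point $\av$ need not be critical, since the statement is trivial when
$\nabla h(\av)\ne0$.

\begin{Lem}\label{Lem:key}
There are $\theta\in[1/2,1)$, $C>0$ and $c_0$ such that
\begin{equation}\label{key}
  \xi_c-\xi_{c+1}\ge\kappa\left(\|\xv_{c+1}-\xv_c\|^2+C^2\xi_c^{2\theta}\right)
  \qquad\text{for all }c\ge c_0 .
\end{equation}
\end{Lem}

\begin{proof}
The function $h(\uv):=f(u_1^2,\dots,u_n^2)/\|\uv\|^{2r}$ is analytic on
$\R^n\setminus\{0\}$. If $\|\uv\|=1$ and $x_i=u_i^2$, then $h(\uv)=f(\xv)$ and
$\partial_ih(\uv)=2u_i(\partial_if(\xv)-rf(\xv))$. So the entrywise square root
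$\uv_c$ of $\xv_c$ satisfies
\[
  h(\uv_c)=f_*-\xi_c,\qquad \|\nabla h(\uv_c)\|=2\sigma(\xv_c).
\]
Apply Theorem \ref{Thm:Loj} at each point of the compact set
$\{\uv:\|\uv\|=1,\ h(\uv)=f_*\}$, and choose a finite subcover. This set contains
all limit points of $\{\uv_c\}$, so for large $c$ the point $\uv_c$ lies in one
of the chosen neighborhoods. Let $\theta$ be the largest of their exponents and
$2C$ the smallest of their constants. Since $\xi_c\le1$, we obtain
$\sigma(\xv_c)\ge C\xi_c^\theta$ for large $c$. By Lemma \ref{Lem:rep}, we may
take $\dv=\vv(\xv_c)$ in \eqref{gain}, which gives \eqref{key}.
\end{proof}

\begin{Thm}\label{Thm:conv}
The sequence $\{\xv_c\}$ has finite length and converges to a critical point
$\xv_*$.
\end{Thm}

\begin{proof}
Let $c\ge c_0$. By $a^2+b^2\ge2ab$, the right side of \eqref{key} is at least
$2\kappa C\xi_c^\theta\|\xv_{c+1}-\xv_c\|$. As $t^{-\theta}$ is decreasing,
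\[
  2\kappa C\,\|\xv_{c+1}-\xv_c\|\le\int_{\xi_{c+1}}^{\xi_c}t^{-\theta}\,\mathrm{d}t .
\]
(If $\xi_c=0$, both sides vanish by \eqref{key}.) These integrals have a finite
sum because $\theta<1$. Hence $\{\xv_c\}$ has finite length, and its limit
$\xv_*$ satisfies
\begin{equation}\label{tail}
  \|\xv_c-\xv_*\|\le\frac{\xi_c^{1-\theta}}{2\kappa C(1-\theta)}
  \qquad(c\ge c_0).
\end{equation}
By \eqref{critical} and continuity, $\gv^1(\xv_*)=0$.
\end{proof}

\subsection{Convergence rate}

The same inequality \eqref{key} gives the rates. The next theorem covers both the
exponent of Lemma~\ref{Lem:key}, which always exists, and the exponent used in
\cite{CXZ}, whenever that one exists.

\begin{Thm}\label{Thm:rate}
Let $\theta\in[1/2,1)$ be any exponent for which \eqref{key} holds with some
$C>0$ and $c_0$, or any exponent for which \eqref{residual} holds at the limit
$\xv_*$.
\begin{itemize}
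  \item If $\theta=1/2$, then $\|\xv_c-\xv_*\|\le\gamma\mu^c$ for some
    $\gamma>0$, $\mu\in(0,1)$ and all $c\ge0$.
  \item If $\theta>1/2$, then for some $\gamma_1,\gamma_2>0$ and all $c\ge1$,
    \[
      |f(\xv_c)-f(\xv_*)|\le\gamma_1c^{-\frac1{2\theta-1}},\qquad
      \|\xv_c-\xv_*\|\le\gamma_2c^{-\frac{1-\theta}{2\theta-1}} .
    \]
\end{itemize}
\end{Thm}

\begin{proof}
Note that $f(\xv_*)=f_*$. If \eqref{residual} holds, then \eqref{gain} with
$\dv=\gv^1(\xv_c)$ gives \eqref{key} with the same $\theta$ and with $C/\sqrt2$
in place of $C$. So in both cases we have \eqref{key}, and with it \eqref{tail}.

If some $\xi_c$ is zero, the sequence is eventually constant and the claims are
clear. Otherwise \eqref{key} gives
$\kappa C^2\le\int_{\xi_{c+1}}^{\xi_c}t^{-2\theta}\,\mathrm{d}t$ for $c\ge c_0$.
Summing, we obtain
\[
  \kappa C^2(c-c_0)\le\int_{\xi_c}^{1}t^{-2\theta}\,\mathrm{d}t\le
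  \begin{cases}
    \log(1/\xi_c), & \theta=1/2,\\[2pt]
    \xi_c^{1-2\theta}/(2\theta-1), & \theta>1/2 .
  \end{cases}
\]
Thus $\xi_c=O(\exp(-\kappa C^2c))$ in the first case, and
$\xi_c=O(c^{-1/(2\theta-1)})$ in the second. Inserting these bounds in
\eqref{tail} proves the claims for large $c$, with $\mu=\exp(-\kappa C^2/2)$.
Enlarging the constants covers the remaining indices.
\end{proof}

This completes the proof of the main result of \cite{CXZ}. The following remark
is not needed for it. It shows that we lose nothing in the exponent compared with
the nonsmooth theory.

\begin{Rem}
Let $N(\yv)$ be the normal cone of $\Delta$ at $\yv$. Suppose that
$\theta\in[1/2,1)$ is a KL exponent at $\xv_*$, that is,
$\operatorname{dist}(\nabla f(\yv),N(\yv))\ge C'(f_*-f(\yv))^\theta$ for some
$C'>0$ and all $\yv\in\Delta$ near $\xv_*$ with $f(\yv)<f_*$. Put
$\dv=\gv^1(\xv_c)$, $\yv=\xv_c+\dv$ and
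$\delta=\dv^T\nabla f(\xv_c)\ge\|\dv\|^2/2$. As $c\to\infty$, we have
$\yv\to\xv_*$ and $\delta\to0$. Since $\nabla f(\xv_c)-\dv\in N(\yv)$, the
distance above is at most $(M+1)\sqrt{2\delta}$. Together with \eqref{Taylor},
this gives, for large $c$,
\[
  \xi_c=\bigl(f_*-f(\yv)\bigr)+\bigl(f(\yv)-f(\xv_c)\bigr)
  \le\bigl((M+1)\sqrt{2\delta}/C'\bigr)^{1/\theta}+(M+1)\delta
  =O\bigl(\delta^{1/(2\theta)}\bigr).
\]
By \eqref{gain}, inequality \eqref{key} holds with this $\theta$, so Theorem
\ref{Thm:rate} applies to it.
\end{Rem}

\section{A toy example}

We show that \eqref{residual} fails for the toy $3$-graph of \cite{CXZ}. Its
edges are $\{4,8,12\}$ and all triples contained in one of $\{1,2,3,4\}$,
$\{5,6,7,8\}$ and $\{9,10,11,12\}$. For $0\le t\le1$, let
\[
  \xv(t)=\bigl(\tfrac{1-t}4,\tfrac{1-t}4,\tfrac{1-t}4,\tfrac{1-t}4,
  t,0,\dots,0\bigr)^T,\qquad \xv_*=\xv(0).
\]
The first four entries of $\nabla f(\xv_*)$ equal $3/16$ and the others vanish.
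Hence $(\yv-\xv_*)^T\nabla f(\xv_*)\le0$ for all $\yv\in\Delta$, and $\xv_*$ is
critical. As $\gv^1$ is Lipschitz, $\|\gv^1(\xv(t))\|=O(t)$. However,
\[
  f(\xv_*)-f(\xv(t))=\frac{1-(1-t)^3}{16}\ge\frac t{16}.
\]
Letting $t\to0$ rules out \eqref{residual} for every $\theta<1$.

The cause is that $\gv^1$ is short near a face even when moving onto the face
gains a first-order amount. The replicator direction detects this gain. Along the
same segment, $\sigma(\xv(t))^2=\frac9{256}\,t(1-t)^5$, which has the same order
as $f(\xv_*)-f(\xv(t))$ when $t\to0$.

\section{Conclusions}

Comparing a step of GPA with the replicator direction reduces the convergence
analysis to the classical {\L}ojasiewicz inequality. The resulting inequality
\eqref{key} gives finite length and both the linear and the sublinear estimates
stated in \cite{CXZ}. The proof holds for every $r$-graph, every starting point
and every admissible choice of step sizes, whether the limit lies in the interior
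of the simplex or on its boundary.

\begin{thebibliography}{99}

\bibitem{AMA}
Absil, P.-A., Mahony, R., Andrews, B.:
Convergence of the iterates of descent methods for analytic cost functions.
SIAM J. Optim. {\bf 16}, 531--547 (2005).

\bibitem{AB}
Attouch, H., Bolte, J.:
On the convergence of the proximal algorithm for nonsmooth functions involving
analytic features.
Math. Program. {\bf 116}, 5--16 (2009).

\bibitem{ABS}
Attouch, H., Bolte, J., Svaiter, B.F.:
Convergence of descent methods for semi-algebraic and tame problems: proximal
algorithms, forward--backward splitting, and regularized Gauss--Seidel methods.
Math. Program. {\bf 137}, 91--129 (2013).

\bibitem{BDL}
Bolte, J., Daniilidis, A., Lewis, A.:
The {\L}ojasiewicz inequality for nonsmooth subanalytic functions with
applications to subgradient dynamical systems.
SIAM J. Optim. {\bf 17}, 1205--1223 (2007).

\bibitem{BST}
Bolte, J., Sabach, S., Teboulle, M.:
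Proximal alternating linearized minimization for nonconvex and nonsmooth problems.
Math. Program. {\bf 146}, 459--494 (2014).

\bibitem{BLPPR}
Bonettini, S., Loris, I., Porta, F., Prato, M., Rebegoldi, S.:
On the convergence of a linesearch based proximal-gradient method for nonconvex
optimization.
Inverse Probl. {\bf 33}, 055005 (2017). arXiv:1605.03791.

\bibitem{BOPR}
Bonettini, S., Ochs, P., Prato, M., Rebegoldi, S.:
An abstract convergence framework with application to inertial inexact
forward--backward methods.
arXiv:2302.07545 (2023).

\bibitem{BPR20}
Bonettini, S., Prato, M., Rebegoldi, S.:
Convergence of inexact forward--backward algorithms using the forward--backward
envelope.
SIAM J. Optim. {\bf 30}, 3069--3097 (2020).

\bibitem{BPR21}
Bonettini, S., Prato, M., Rebegoldi, S.:
New convergence results for the inexact variable metric forward--backward method.
Appl. Math. Comput. {\bf 392}, 125719 (2021).

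\bibitem{BP}
Bul\`o, S.R., Pelillo, M.:
A game-theoretic approach to hypergraph clustering.
IEEE Trans. Pattern Anal. Mach. Intell. {\bf 35}, 1312--1327 (2013).

\bibitem{CXZ}
Chang, J., Xiao, B., Zhang, X.:
A tensor optimization algorithm for computing Lagrangians of hypergraphs.
arXiv:2302.05875 (2023).

\bibitem{FF}
Frankl, P., F\"uredi, Z.:
Extremal problems whose solutions are the blowups of the small Witt-designs.
J. Comb. Theory Ser. A {\bf 52}, 129--147 (1989).

\bibitem{GLM}
Gruslys, V., Letzter, S., Morrison, N.:
Hypergraph Lagrangians I: The Frankl--F\"uredi conjecture is false.
Adv. Math. {\bf 365}, 107063 (2020).

\bibitem{HS}
Hofbauer, J., Sigmund, K.:
Evolutionary Games and Population Dynamics.
Cambridge University Press, Cambridge (1998).

\bibitem{KNS}
Karimi, H., Nutini, J., Schmidt, M.:
Linear convergence of gradient and proximal-gradient methods under the
Polyak--{\L}ojasiewicz condition.
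In: ECML PKDD 2016, pp. 795--811. Springer (2016).

\bibitem{LMY}
Li, Q., McKenzie, D., Yin, W.:
From the simplex to the sphere: faster constrained optimization using the
Hadamard parametrization.
arXiv:2112.05273 (2021).

\bibitem{Loj63}
{\L}ojasiewicz, S.:
Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels.
In: Les \'Equations aux D\'eriv\'ees Partielles, pp. 87--89. CNRS, Paris (1963).

\bibitem{Loj65}
{\L}ojasiewicz, S.:
Ensembles semi-analytiques.
IHES, Bures-sur-Yvette (1965).

\bibitem{MS}
Motzkin, T.S., Straus, E.G.:
Maxima for graphs and a new proof of a theorem of Tur\'an.
Can. J. Math. {\bf 17}, 533--540 (1965).

\bibitem{OLPW}
Ouyang, W., Liu, Y., Pong, T.K., Wang, H.:
Kurdyka--{\L}ojasiewicz exponent via Hadamard parametrization.
arXiv:2402.00377 (2024).

\bibitem{SH}
Salek, F., Hayashi, M.:
Relative-entropy geometry and convergence in nonconvex wiretap optimization.
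arXiv:2610.18785 (2026).

\end{thebibliography}
\end{document}
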